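\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\YY}{\mathbf{Y}}
\newcommand{\VV}{\mathbf{V}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{How many directions can a series system contract?\\
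A $\log\log$ law for optimal projection in importance sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Gaussian importance sampling, the best directions in which to fit the variance are eigenvectors of the covariance matrix of the zero-variance density. In reliability problems they are typically contracted directions, whose eigenvalue is smaller than one. We ask how many of these a system with $L$ failure modes can have, when each mode depends on a single linear combination of the inputs. If the modes are half-spaces, the answer is one. In general, overlaps between modes create new contracted directions, and we determine how many and how strong they can be. For every $k\ge2$, the infimum of the $k$-th smallest eigenvalue is $(\log L)^{-2/(k+1)}$ up to universal factors. The largest possible number of eigenvalues below $\theta<1$ is asymptotic to $2\log\log L/(\theta-1-\log\theta)$. The bounds depend neither on the dimension nor on the failure probability, and the same count holds for systems whose cut sets have two linear components. The proofs rest on a link with the Kakeya problem.
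\end{abstract}

\section{Introduction}

Importance Sampling (IS) estimates an integral $E=\int\phi f$ by sampling from an auxiliary density, which should be close to the zero-variance density $g^*=\phi f/E$. When $f$ is standard Gaussian, a common choice is a Gaussian density fitted to the mean $\mm^*$ and the covariance matrix $\Sigma^*$ of $g^*$. In high dimension $\Sigma^*$ is too costly to estimate, and several schemes fit the variance in a few directions only \cite{EMS1,EMS2,Uribe}. El Masri, Morio and Simatos \cite{EMS2} found the best directions for the Kullback--Leibler (KL) divergence. They are the eigenvectors of $\Sigma^*$ whose eigenvalues have the largest images by $\ell(x)=x-1-\log x$.

An optimal direction may thus be \emph{contracted} (eigenvalue below $1$) or \emph{expanded} (eigenvalue above $1$). All the rare-event examples of \cite{EMS2} select contracted directions. Beh, Morio and Simatos \cite{BMS} report that this is the usual situation in practice, and they show that small auxiliary variances can make the next estimation step expensive. In their conclusion, the authors of \cite{EMS2} suggest that problems with several failure modes should lead to expanded directions instead. This raises a question that does not seem to have been considered: \emph{can the combination of failure modes also create contracted directions, and if so, how many?}

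We answer it for systems of $L$ modes, each depending on a single linear form, so that each mode alone has at most one contracted direction. Unions of such events arise for instance in first-excursion problems and in power systems \cite{AuBeck,OMC}. The main contribution of this paper is to show that the number of strongly contracted directions can be of order $\log\log L$ and no more, with an exact leading constant given by $\ell$. We also find how small each eigenvalue can be, and how much KL divergence the additional directions can save.

Section~\ref{sec:IS} fixes the notation. Section~\ref{sec:main} states the results and compares them with earlier work. The upper and lower bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:cases} treats two test cases with a single contracted direction, and Section~\ref{sec:ccl} lists what remains open.

\section{Importance sampling and optimal projection}\label{sec:IS}

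Let $f$ be the standard Gaussian density on $\RR^n$, $n\ge2$, and let $\phi:\RR^n\to\RR_+$ be a Borel function. We always assume that $E=\int\phi f\in(0,\infty)$ and that $g^*=\phi f/E$ has finite second moments. The eigenvalues of $\Sigma^*$ are listed in \emph{increasing} order,
\[ 0<\lambda_1\le\lambda_2\le\dots\le\lambda_n, \]
and $\dd_1,\dots,\dd_n$ are corresponding orthonormal eigenvectors. We write $g_{\mm,\Sigma}$ for the Gaussian density with mean $\mm$ and covariance $\Sigma$, $\gamma_\nu$ for the centered Gaussian density on $\RR$ with variance $\nu$, and $D$ for the KL divergence. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

If the variance is fitted in the directions $\dd_j$, $j\in\mathcal J$, that is, if $\Sigma=I_n+\sum_{j\in\mathcal J}(\lambda_j-1)\dd_j\dd_j^\top$, then
\begin{equation}\label{eq:KL}
D(g^*,g_{\mm^*,\Sigma})=D(g^*,g_{\mm^*,I_n})-\frac12\sum_{j\in\mathcal J}\ell(\lambda_j).
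\end{equation}
The main theorem of \cite{EMS2} states that the best covariance matrix $\Sigma^*_k$ differing from $I_n$ in at most $k$ directions has this form, with $\mathcal J$ indexing the $k$ largest values of $\ell(\lambda_j)$.

To isolate the contracted directions, set $\ell_-(x)=\ell(\min(x,1))$, which is nonincreasing, and define
\[ G_k=\frac12\sum_{j=2}^k\ell_-(\lambda_j),\qquad 2\le k\le n. \]
By \eqref{eq:KL}, $G_k$ is the largest gain in KL divergence that $k-1$ contracted directions can bring once $\dd_1$ has been used. The first direction has to be left out, because a single thin slab already makes $\ell(\lambda_1)$ arbitrarily large. Here a \emph{slab} is a set of the form $\{\xx:\beta\le\uu^\top\xx\le\beta'\}$.

\section{Main result and positioning of the paper}\label{sec:main}

\subsection{Systems with one-dimensional modes}

Let $\mathcal F_L$ be the class of functions of the form
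\begin{equation}\label{eq:class}
\phi(\xx)=\max_{1\le a\le L}\phi_a(\uu_a^\top\xx),
\end{equation}
with $\uu_a\in\RR^n$ and arbitrary Borel functions $\phi_a:\RR\to\RR_+$. The main example is the indicator of $\bigcup_a\{\uu_a^\top\xx\in B_a\}$. This is a series system, which fails as soon as one of $L$ linear responses enters its forbidden set $B_a\subset\RR$.

\begin{rem}\label{rem:union}
A union bound gives $G_n\le\log L+\frac12$ on $\mathcal F_L$. Indeed, let $B=\sum_jb_j\dd_j\dd_j^\top$ with $b_j=(1/\lambda_j-1)_+$, and let $\Psi(\xx)=\exp(-\frac12(\xx-\mm^*)^\top B(\xx-\mm^*))$. Gaussian integration over $\uu_a^\perp$ and the interlacing of eigenvalues give
\[ \int\Psi(\xx)\phi_a(\uu_a^\top\xx)f(\xx)\rd\xx\le\prod_{j\ge2}(1+b_j)^{-1/2}\int\phi_a(\uu_a^\top\xx)f(\xx)\rd\xx . \]
Summing over $a$ yields $\EE_{g^*}\Psi\le L\prod_{j\ge2}(1+b_j)^{-1/2}$, and Jensen's inequality gives the claim. If the modes have disjoint supports, the factor $L$ disappears and $G_n\le\frac12$. A large gain can therefore only come from overlaps.
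\end{rem}

\subsection{Main result}

The effect of overlaps is unbounded, but it is exponentially smaller than the union bound allows.

\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
\begin{thm}\label{thm:main}
Let $2\le k\le n$ and $L\ge3$.

{\rm(i)} For every $\phi\in\mathcal F_L$,
\[ G_k\le\frac{k-1}{k+1}\bigl(\log\log L+6\log k+16\bigr). \]

{\rm(ii)} There is a union of at most $L$ slabs whose indicator satisfies
\[ G_k\ge\frac{k-1}{2}\,\ell_-(\lambda_k)\ge\frac{k-1}{k+1}\bigl(\log\log L-C\sqrt k\log k\bigr). \]
Its probability $E$ can be taken arbitrarily small.
\end{thm}
\end{minipage}}\end{center}

The quantity $e^D$ is the usual proxy for the sample size required by IS \cite{CD}. Suppose that one keeps the expanded directions of $\Sigma^*_k$ and its most contracted direction, and discards the others. By (i), this multiplies $e^D$ by at most $Ck^6(\log L)^{(k-1)/(k+1)}$. By (ii), the power of $\log L$ is exact. The theorem also determines the extreme behavior of the spectrum.

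\begin{cor}\label{cor}
{\rm(a)} For all $2\le k\le n$ and $L\ge3$,
\[ c\,(\log L)^{-2/(k+1)}\le\inf_{\phi\in\mathcal F_L}\lambda_k\le C\,(\log L)^{-2/(k+1)}. \]
{\rm(b)} Fix $\theta\in(0,1)$. As $L\to\infty$, the largest number of eigenvalues of $\Sigma^*$ in $(0,\theta]$, over all $n$ and all $\phi\in\mathcal F_L$, is
\[ (2+o(1))\,\frac{\log\log L}{\ell(\theta)}. \]
\end{cor}

\begin{proof}
The inequality $G_k\ge\frac{k-1}2\ell_-(\lambda_k)$ always holds, so Theorem~\ref{thm:main} gives
\[ \Bigl|\frac{k+1}2\sup_{\mathcal F_L}\ell_-(\lambda_k)-\log\log L\Bigr|\le C\sqrt k\log k. \]
For (a), use that $\ell(x)\le\log(1/x)\le\ell(x)+1$ on $(0,1]$, and that the infimum is at most $1$ (take $\phi=1$). For (b), use that $\lambda_k\le\theta$ if and only if $\ell_-(\lambda_k)\ge\ell(\theta)$, with $k$ the integer part of $(2\pm\varepsilon)\log\log L/\ell(\theta)$.
\end{proof}

\subsection{Modes with a side condition}

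A mode may also require a second, nonlinear condition that involves all the inputs. A function $\psi$ is quasi-convex if its sublevel sets are convex. An example is $\psi=\II_{\{\varphi\ge0\}}$ with $\varphi$ convex. Such conditions allow exactly one more exceptional direction.

\begin{thm}\label{thm:side}
Let $2\le k\le n-1$ and $L\ge3$. Consider the functions
\[ \phi(\xx)=\max_{1\le a\le L}\phi_a(\uu_a^\top\xx)\,\psi_a(\xx), \]
with $\phi_a,\uu_a$ as in \eqref{eq:class} and $\psi_a:\RR^n\to\RR_+$ Borel and quasi-convex. All of them satisfy
\[ \frac12\sum_{j=2}^k\ell_-(\lambda_{j+1})\le\frac{k-1}{k+1}\bigl(\log\log L+6\log k+16\bigr), \]
and one of them satisfies $\ell_-(\lambda_{k+1})\ge\frac2{k+1}(\log\log L-C\sqrt k\log k)$.
\end{thm}

Consider in particular a system of linear components, each failing on a half-space, and suppose that it has $L$ minimal cut sets. If every cut set is a single component, there is at most one contracted direction (Section~\ref{sec:cases}). If cut sets have up to two components, Theorem~\ref{thm:side} applies. Since a slab is an intersection of two half-spaces, the count is then the one in Corollary~\ref{cor}(b).

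\subsection{Comparison with earlier work}

In \cite{EMS2} the number of directions is selected from the data. In \cite{BMS} the failure set is assumed to depend on a bounded number of linear forms, which bounds the rank of $\Sigma^*-I_n$. On $\mathcal F_L$ this rank can be as large as $L$. We know of no earlier bound on the contracted part of the spectrum that improves on Remark~\ref{rem:union}.

The underlying geometric phenomenon is classical. Davies \cite{Davies} showed that a planar set can be covered by lines without adding area, and Falconer \cite{Falconer} built sets with prescribed projections and Nikodym sets for hyperplanes. These results involve infinitely many lines or hyperplanes and give no rate. Bakaev and Yehudayoff \cite{BY} recently showed that finite versions of Davies's covering must overlap. Their estimate concerns the sum of the volumes of the slabs, and not their number. For $L$ directions, logarithmic maximal inequalities are due to C\'ordoba \cite{Cordoba} and Katz \cite{Katz} in the plane, and to Di Plinio and Parissis \cite{DPP} for hyperplanes. They concern Lebesgue measure in a fixed dimension.

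Corollary~\ref{cor}(b) needs more, because $k$ grows with $L$ and any factor $C^k$ in a volume estimate would change the leading constant. Moreover, $\mm^*$ can be arbitrarily far from the origin, where $f$ is far from constant at unit scale. Our upper bound combines a planar estimate with a random displacement, and loses only a power of $k$. Our lower bound stacks randomly dilated Perron trees, and loses only $e^{o(k)}$.

\section{Proof of the upper bounds}\label{sec:upper}

\subsection{A planar estimate}

The first lemma is a weighted, single-scale form of the estimates of \cite{Cordoba,Katz}. The idea of halving the set of slopes comes from the almost-orthogonality principle of Alfonseca, Soria and Vargas \cite{ASV}.

\begin{lem}\label{lem:planar}
Let $S\subset\RR$, $w:S\to\RR_+$ and $s:S\to\RR$ be Borel, with $s$ taking at most $L$ values. For $y\in S$ set
\[ R_t(y)=\#\{y'\in S:\ y'+ts(y')=y+ts(y),\ w(y')\ge w(y)\}. \]
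Then $\int_0^1\int_S(R_t(y)-1)\,w(y)\rd y\rd t\le8\lceil\log_2L\rceil\int_Sw$.
\end{lem}

\begin{proof}
A point $y'\ne y$ counted by $R_t(y)$ has a slope $s'\ne s(y)$, and $y'=y+t(s(y)-s')$. For each value $s'$ we change variables from $t$ to $y'$. The left-hand side is then at most
\[ Q(S)=\iint_{S\times S}\frac{\II_{\{0<|y-y'|\le|s(y)-s(y')|\}}}{|s(y)-s(y')|}\min(w(y),w(y'))\rd y\rd y', \]
where pairs with equal slopes contribute $0$. In particular $Q(S)=0$ if $L=1$.

If $L\ge2$, choose $s_0\notin s(S)$ such that $s$ takes at most $\lceil L/2\rceil$ values on each of $S_-=\{s<s_0\}$ and $S_+=\{s>s_0\}$. Put $\Delta=|s-s_0|$. If $y$ and $y'$ lie in different parts and $\Delta(y)\ge\Delta(y')$, then $\Delta(y)\le|s(y)-s(y')|\le2\Delta(y)$. The integrand is then at most $w(y)\II_{\{|y-y'|\le2\Delta(y)\}}/\Delta(y)$, whose integral in $y'$ is at most $4w(y)$. By symmetry,
\[ Q(S)\le Q(S_-)+Q(S_+)+8\int_Sw , \]
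and we conclude by induction on $\lceil\log_2L\rceil$.
\end{proof}

\subsection{From the plane to the spectrum}

Both upper bounds follow from the next statement, in which $\ee_1,\dots,\ee_n$ is the canonical basis.

\begin{prop}\label{prop:core}
Let $2\le k\le n$ and $L\ge3$. Let $\XX$ have density $g=hf$, with $h:\RR^n\to\RR_+$ Borel, and suppose that the numbers $\nu_j=\EE X_j^2$ satisfy $\nu_1\le\dots\le\nu_k<\infty$. Assume that there is a Borel map $\uu:\RR^n\to\RR^n$, taking at most $L$ values, such that
\begin{equation}\label{eq:hyp}
\max\bigl(h(\xx+\ww),h(\xx-\ww)\bigr)\ge h(\xx)
\end{equation}
for all $\xx$ and all $\ww\in\mathrm{span}(\ee_1,\dots,\ee_k)$ orthogonal to $\uu(\xx)$. Then
\[ G:=\frac12\sum_{j=2}^k\ell_-(\nu_j)\le\frac{k-1}{k+1}\bigl(\log\log L+6\log k+16\bigr). \]
\end{prop}

The idea is to displace $\XX$, without decreasing $h$, so as to restore the missing variance in $k-1$ coordinates. If $G$ is large, this is possible only if many points are sent to the same place, and Lemma~\ref{lem:planar} limits such collisions.

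\begin{proof}
The bound increases with $k$, and the hypothesis is preserved when $k$ is lowered. Since $G=0$ if $\nu_2\ge1$, we may assume that $\nu_k<1$. Throughout the proof, $i$ and $j$ range over $\{1,\dots,k\}$.

\medskip\noindent\textit{First step: a random displacement.}
Let $A_i$ be the set of $\xx$ for which $i$ is the first index maximizing $|u_i(\xx)|$. These sets partition $\RR^n$. On $H_i=\mathrm{span}(\ee_j:j\ne i)$, consider the Gaussian density $q_i(\bv)=\prod_{j\ne i}\gamma_{1-\nu_j}(v_j)$. For $\xx\in A_i$, $\bv\in H_i$ and $t\in[0,1]$, define
\[ s(\xx,\bv)=-\frac{\uu(\xx)^\top\bv}{u_i(\xx)},\qquad T_{t,\bv}(\xx)=\xx+t\bigl(\bv+s(\xx,\bv)\ee_i\bigr), \]
with $s=0$ if $u_i(\xx)=0$. The displacement is linear in $\bv$ and orthogonal to $\uu(\xx)$.

Under $q_i$, the variable $s(\xx,\cdot)$ is centered Gaussian with variance at most $k$. Hence the symmetric set $\{|s(\xx,\cdot)|\le k^{-1/2}\}$ has probability at least $\frac2k\gamma_1(\frac12)\ge\frac2{3k}$. By \eqref{eq:hyp}, the set
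\[ \Omega(\xx,t)=\{\bv\in H_i:\ |s(\xx,\bv)|\le k^{-1/2},\ h(T_{t,\bv}(\xx))\ge h(\xx)\} \]
has probability at least $1/(3k)$.

Let $\iota$ be the index such that $\XX\in A_\iota$, and let $\tau$ be uniform on $[1-1/k,1]$ and independent of $\XX$. Given $(\XX,\tau)$, draw $\VV$ from $q_\iota$ conditioned on $\Omega(\XX,\tau)$, and set $\YY=T_{\tau,\VV}(\XX)$. The conditional density of $\VV$ is at most $3k\,q_\iota$, and almost surely
\begin{equation}\label{eq:ratio}
f(\YY)/f(\XX)\le g(\YY)/g(\XX).
\end{equation}

\medskip\noindent\textit{Second step: counting collisions.}
For $\xx\in A_i$ let
\[ R_{t,\bv}(\xx)=\#\{\xx'\in A_i:\ T_{t,\bv}(\xx')=T_{t,\bv}(\xx),\ g(\xx')\ge g(\xx)\}, \]
and put $R=R_{\tau,\VV}(\XX)$ and $M=\EE R$. Two points of $A_i$ with the same image lie on a line parallel to $\ee_i$. For fixed $i$ and $\bv$, we apply Lemma~\ref{lem:planar} on each such line, with $w=g$. As the density of $\tau$ is at most $k$, this gives
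\begin{equation}\label{eq:M}
M\le1+3k\cdot k\cdot8\lceil\log_2L\rceil\le50k^2\log L .
\end{equation}

We now give the preimages of a point geometric weights, as in Massey's guessing inequality \cite{Massey}. If the preimages in $A_i$ are listed by decreasing value of $g$, the $r$-th one has $R_{t,\bv}\ge r$, and $\sum_{r\ge1}e^{-r/M}\le M$. Moreover, $T_{t,\bv}$ is a translation on each of finitely many Borel pieces of $A_i$. Therefore, for every Borel function $F\ge0$,
\begin{equation}\label{eq:cov}
\int_{A_i}F(T_{t,\bv}(\xx))\,e^{-R_{t,\bv}(\xx)/M}\rd\xx\le M\int_{\RR^n}F(\yy)\rd\yy .
\end{equation}
Set $\sigma_j(t)=\nu_j+t^2(1-\nu_j)\in[t^2,1]$ and
\[ \Lambda_{i,t}(\yy,\bv)=\prod_{j\ne i}\frac{\gamma_{\nu_j}(y_j-tv_j)}{\gamma_{\sigma_j(t)}(y_j)},\qquad\text{so that}\quad\int_{H_i}\Lambda_{i,t}(\yy,\bv)q_i(\bv)\rd\bv=1 . \]
Let $W=\Lambda_{\iota,\tau}(\YY,\VV)f(\YY)/f(\XX)$. Given a Borel function $\Psi\ge0$, we apply \eqref{eq:cov} to $F=g\,\Psi\,\Lambda_{i,t}(\cdot,\bv)$, integrate against $3k\,q_i(\bv)$ and against the law of $\tau$, and sum over $i$. With \eqref{eq:ratio} and \eqref{eq:M}, we obtain
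\begin{equation}\label{eq:key}
\EE\bigl[W\,\Psi(\YY)\,e^{-R/M}\bigr]\le3k^2M\,\EE\Psi(\XX)\le150k^4\log L\;\EE\Psi(\XX).
\end{equation}

\medskip\noindent\textit{Third step: the function $\ell$ appears.}
For $j\ne\iota$ we have $Y_j-\tau V_j=X_j$ and $\gamma_1/\gamma_{\sigma_j(\tau)}\ge\sigma_j(\tau)^{1/2}\ge\tau$. We also have $|Y_\iota-X_\iota|\le k^{-1/2}$. Hence
\[ \log W\ge(k-1)\log\tau+\frac12\sum_{j\ne\iota}\Bigl[\log\frac1{\nu_j}-\Bigl(\frac1{\nu_j}-1\Bigr)X_j^2\Bigr]-\frac{|X_\iota|}{\sqrt k}-\frac1{2k}. \]
The first term is at least $-1$. The sum of the logarithms is smallest when $\iota=1$. Including the index $j=\iota$ among the quadratic terms can only lower the bound, and their mean is then $-\frac12\sum_{j}(1-\nu_j)$. Finally, $\EE|X_\iota|\le(\sum_j\nu_j)^{1/2}\le\sqrt k$. Altogether,
\[ \EE\log W\ge-1+\bigl(G-\tfrac12\bigr)-1-\tfrac14\ge G-3 . \]
Since $\EE R/M=1$, Jensen's inequality in \eqref{eq:key} gives, for the two functions $\Psi$ used below,
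\begin{equation}\label{eq:jensen}
G+\EE\log\Psi(\YY)\le4+\log\bigl(150k^4\log L\;\EE\Psi(\XX)\bigr).
\end{equation}

\medskip\noindent\textit{Fourth step: choice of $\Psi$.}
We claim that
\begin{equation}\label{eq:claim}
G+\log(1/\nu_2)\le\log\log L+6\log k+16 .
\end{equation}
If $\nu_2>1/2$, this follows from \eqref{eq:jensen} with $\Psi=1$. Otherwise take $\Psi(\xx)=x_1^2+x_2^2$, so that $\EE\Psi(\XX)\le2\nu_2$. Given $(\XX,\tau)$, pick $j\in\{1,2\}\setminus\{\iota\}$. The conditional density of $Y_j=X_j+\tau V_j$ is at most $3k/(\tau\sqrt{2\pi(1-\nu_j)})\le4k$. Thus $8k|Y_j|$ stochastically dominates a uniform variable on $[0,1]$, and $\EE\log\Psi(\YY)\ge-2\log(8k)-2$. Since $6+\log(150\cdot2\cdot64)<16$, we get \eqref{eq:claim}.

To finish, note that $\log(1/\nu_2)\ge\ell(\nu_2)\ge2G/(k-1)$. The left-hand side of \eqref{eq:claim} is therefore at least $G(k+1)/(k-1)$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:side}]
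Take $g(\xx)=g^*(\xx+\mm^*)$. It is centered with covariance $\Sigma^*$, and $h=g/f$ is proportional to
\[ \phi(\xx+\mm^*)\exp(-\xx^\top\mm^*). \]
Let $\uu(\xx)=\uu_a$, where $a$ is the first index attaining the maximum that defines $\phi(\xx+\mm^*)$. Consider the moves from $\xx$ to $\xx\pm\ww$, with $\ww\perp\uu(\xx)$.

In Theorem~\ref{thm:main}, neither move decreases the first factor, and at least one does not decrease the second. So \eqref{eq:hyp} holds, and we apply Proposition~\ref{prop:core} in the basis $(\dd_j)$, where $\nu_j=\lambda_j$.

In Theorem~\ref{thm:side}, let $H$ be a linear hyperplane orthogonal to $\mm^*$, and restrict to $\ww\in H$. The second factor is then unchanged, and by quasi-convexity at least one move does not decrease the first. We apply Proposition~\ref{prop:core} in a basis starting with the eigenvectors of the compression of $\Sigma^*$ to $H$, in increasing order. By interlacing, $\nu_j\le\lambda_{j+1}$, and so $\ell_-(\nu_j)\ge\ell_-(\lambda_{j+1})$.
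\end{proof}

\section{Proof of the lower bounds}\label{sec:lower}

Put $d=k-1$ and write the points of $\RR^k$ as $(\xx,y)\in\RR^d\times\RR$. We build slabs which overlap little above a small polytope of $\RR^d$, and heavily away from it. Most of the mass of their union then lies above the polytope.

\subsection{One Perron tree}

Fix $\rho>0$, $\eta\in(0,1/2]$ and an integer $K\ge1/\rho$, and put $N=4^K$. Define
\[ p_*=2(1+\eta)\rho,\qquad p_j=p_*+(K/j-1)_+\quad(1\le j\le2K). \]
This sequence is nonincreasing and $p_j\ge1/K$. For each of the $N$ sequences $\xi\in\{0,1\}^{2K}$, consider the affine function
\[ b_\xi(t)=\sum_{j=1}^{2K}\xi_j\,2^{-j}\Bigl(1-\frac t{p_j}\Bigr),\qquad\text{which satisfies}\quad|b_\xi(t)|\le1+K|t| . \]
This is a variant of the binary Perron tree used by Keich \cite{Keich}.

\begin{lem}\label{lem:tree}
{\rm(a)} If $0\le t\le2\rho$, the $N$ numbers $b_\xi(t)$ lie in $[0,1]$ and are at mutual distance at least $\eta/(2N)$.

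{\rm(b)} If $t\ge p_*$, they are covered by at most $2^K$ intervals of total length at most $12(1+t)^4/(Kt)$.
\end{lem}

\begin{proof}
Write $c_j=1-t/p_j$. In case (a), the sequence $(c_j)$ is nonincreasing and lies in $[\eta/2,1]$. If $\xi$ and $\xi'$ first differ at $j$, then
\[ |b_\xi(t)-b_{\xi'}(t)|\ge c_j\Bigl(2^{-j}-\sum_{i=j+1}^{2K}2^{-i}\Bigr)=\frac{c_j}N . \]

In case (b), let $j_0=K/(1+t-p_*)\in(0,K]$ and $j=\lceil j_0\rceil$. For $0\le i\le2K-j$, the number $p=p_{j+i}$ satisfies
\[ 0\le t-p=\frac K{j_0}-\frac K{\min(j+i,K)}\le\frac{(i+1)K}{j_0^2}\le\frac{(i+1)(1+t)^2}K . \]
As $p\ge1/K$, it follows that
\[ |c_{j+i}|=\frac{t-p}t+\frac{(t-p)^2}{tp}\le2(i+1)^2\,\frac{(1+t)^4}{Kt}. \]
Now $\sum_{i\ge0}(i+1)^22^{-i}=12$. So for each of the $2^{j-1}$ values of $(\xi_1,\dots,\xi_{j-1})$, the numbers $b_\xi(t)$ lie in an interval of length $24\cdot2^{-j}(1+t)^4/(Kt)$.
\end{proof}

\subsection{Stacking the trees}

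We use one tree per direction, each on its own range of scales. Random dilations prevent the trees from destroying each other's separation inside the polytope. Let $f_d$ be the standard Gaussian density on $\RR^d$.

\begin{lem}\label{lem:stack}
Let $\uu_1,\dots,\uu_F\in\RR^d$ be unit vectors, $z(\xx)=\max_r\uu_r^\top\xx$ and $P=\{\xx:\max_r|\uu_r^\top\xx|\le\rho\}$. There is a union $A_0\subset\RR^d\times\RR$ of $N^F$ slabs such that the length $\chi(\xx)$ of $\{y:(\xx,y)\in A_0\}$ satisfies $\chi\le1$,
\begin{gather}
\chi(\xx)\le C\,\frac{(1+\norm\xx)^4}{K\,z(\xx)}\quad\text{if }z(\xx)\ge(1+2\eta)\rho,\label{eq:out}\\
\int\chi f_d\ge\frac{\eta^2}{65F}\int_Pf_d .\label{eq:in}
\end{gather}
\end{lem}

\begin{proof}
Let $\omega_1,\dots,\omega_F$ be independent and uniform on $[1,2]$, and let $\delta=N^{-F}$. For $\bxi=(\xi^1,\dots,\xi^F)\in(\{0,1\}^{2K})^F$ put
\[ y_{\bxi}(\xx)=\sum_{r=1}^F\omega_rN^{1-r}\,b_{\xi^r}(t_r),\qquad t_r=\rho+\uu_r^\top\xx . \]
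Let $A_0$ be the union of the slabs $\{0\le y-y_{\bxi}(\xx)\le\delta\}$. Then $\chi\le N^F\delta=1$.

\medskip\noindent\textit{First step: outside the polytope.}
Suppose that $z(\xx)=\uu_r^\top\xx\ge(1+2\eta)\rho$. Then $t_r\ge p_*$. Also $\rho\le\norm\xx$, so $|t_{r'}|\le2\norm\xx$ for all $r'$. The terms of index $r'>r$ and the thickness $\delta$ together contribute at most $4(1+2K\norm\xx)N^{-r}$ in absolute value. For each of the $N^{r-1}$ values of $(\xi^1,\dots,\xi^{r-1})$, we dilate the intervals of Lemma~\ref{lem:tree}(b) by $\omega_rN^{1-r}$ and extend them by this amount on both sides. This gives
\[ \chi(\xx)\le24\,\frac{(1+t_r)^4}{Kt_r}+8\cdot2^{-K}(1+2K\norm\xx). \]
Since $z(\xx)\le t_r\le2\norm\xx$ and $K2^{-K}\le C/K$, the bound \eqref{eq:out} holds for every $\omega$.

\medskip\noindent\textit{Second step: inside the polytope.}
Let $\xx\in P$, so that all $t_r$ lie in $[0,2\rho]$. Say that $\bxi'$ collides with $\bxi$ if $|y_{\bxi}(\xx)-y_{\bxi'}(\xx)|\le\delta$. Fix $\bxi$ and $r$, and consider the $\bxi'$ that first differ from $\bxi$ in the $r$-th component. Put $\Delta=|b_{\xi^r}(t_r)-b_{(\xi')^r}(t_r)|$. By Lemma~\ref{lem:tree}(a), $\Delta\ge\eta/(2N)$.

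The terms of index $r'>r$ differ by at most $\frac83N^{-r}$ in total, so a collision requires $\Delta\le4/N$. By separation, this leaves at most $16/\eta$ choices for $(\xi')^r$. There are $N^{F-r}$ choices for the later components. For each choice, integrating over $\omega_r$ alone shows that a collision has probability at most $2\delta/(N^{1-r}\Delta)\le4N^{r-F}/\eta$.

Summing over $r$, the expected number of indices colliding with $\bxi$, including $\bxi$ itself, is at most $1+64F/\eta^2\le65F/\eta^2$. Let $\mathcal N$ be this number of indices averaged over $\bxi$. The sum of the indicators of the $N^F$ intervals above $\xx$ has integral $1$, and its square has integral at most $\mathcal N$. The Cauchy--Schwarz inequality gives $\chi(\xx)\ge1/\mathcal N$, and Jensen's inequality gives $\EE\chi(\xx)\ge\eta^2/(65F)$. After integration over $P$, we see that \eqref{eq:in} holds for some $\omega$.
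\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii) and end of the proof of Theorem~\ref{thm:side}}

Unused coordinates only add eigenvalues equal to $1$, so we may take $n=k$. Put $\kappa=\sqrt k\log k$, and let $\lambda\in(0,1)$ be a target variance, to be fixed in the last step.

\medskip\noindent\textit{First step: choice of the polytope.}
A ball would need too many facets and a cube would lose too much mass, so we approximate a product of balls. Split the $d$ coordinates into $q=\lfloor\sqrt d\rfloor$ nonempty blocks of size at most $b=\lceil d/q\rceil$. Then $b\le3\sqrt d$ and $qb\le d+q$. Take
\[ \rho=\sqrt{\lambda b},\qquad\eta=\frac1{2\sqrt d}, \]
and let $\{\uu_r\}$ be the union of $\eta$-nets of the unit spheres of the blocks. We can choose them so that $F\le q(3/\eta)^b\le e^{C\kappa}$, and they satisfy
\begin{equation}\label{eq:net}
z(\xx)\ge(1-\eta)\norm\xx/\sqrt q .
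\end{equation}
The polytope $P$ contains the product of the balls of radius $\rho$ of the blocks. For $1\le b'\le b$, Stirling's formula shows that the ball of radius $\sqrt{\lambda b'}$ in $\RR^{b'}$ has Gaussian measure at least
\[ e^{-\lambda b'/2}\,\frac{(\lambda b'/2)^{b'/2}}{\Gamma(b'/2+1)}\ge\frac c{\sqrt b}\,e^{-b'\ell(\lambda)/2}. \]
Hence \eqref{eq:in} gives, for every $K\ge1/\rho$,
\begin{equation}\label{eq:Z}
Z:=\int\chi f_d\ge\exp\bigl(-\tfrac d2\ell(\lambda)-C\kappa\bigr).
\end{equation}

\medskip\noindent\textit{Second step: the second moment.}
If $z(\xx)<(1+2\eta)\rho$, then \eqref{eq:net} gives $\norm\xx^2\le\lambda d(1+C\eta)$. Otherwise, \eqref{eq:out} and \eqref{eq:net} give $\norm\xx^2\chi(\xx)\le C\sqrt q\,(1+\norm\xx)^5/K$. Therefore
\[ \sigma:=\frac1{dZ}\int\norm\xx^2\chi(\xx)f_d(\xx)\rd\xx\le\lambda(1+C\eta)+\frac{Cd^2}{KZ}. \]
Choose $K=\lceil\lambda^{-1}\exp(\frac d2\ell(\lambda)+C_1\kappa)\rceil$, with $C_1$ a large universal constant. Then $K\ge1/\rho$, and \eqref{eq:Z} gives $\sigma\le\lambda(1+C/\sqrt k)$.

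\medskip\noindent\textit{Third step: symmetrization.}
Let $O_1,\dots,O_J$ be the $J=2^dd!$ signed permutation matrices of $\RR^d$. For $\varepsilon>0$ define
\[ A_\varepsilon=\bigcup_{i=1}^J\bigl\{(\xx,y):\ \bigl(O_i\xx,\ (y-i\varepsilon)/\varepsilon^2\bigr)\in A_0\bigr\}, \]
which is a union of $J4^{KF}$ slabs. Above a fixed $\xx$, the $J$ sections have total length at most $J\varepsilon^2$. They are disjoint for small $\varepsilon$ and shrink to $\{0\}$. By dominated convergence, for every polynomial $\Pi$,
\[ \lim_{\varepsilon\to0}\varepsilon^{-2}\int_{A_\varepsilon}\Pi f=\gamma_1(0)\int\Pi(\xx,0)\sum_{i=1}^J\chi(O_i\xx)\,f_d(\xx)\rd\xx . \]
For $\phi=\II_{A_\varepsilon}$ we deduce by symmetry that $E\to0$, $\mm^*\to0$ and $\Sigma^*\to\mathrm{diag}(\sigma,\dots,\sigma,0)$. Thus $\lambda_k\le\lambda(1+C/\sqrt k)$ for all small $\varepsilon$. Since $|x\ell'(x)|\le1$ on $(0,1]$, this implies
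\begin{equation}\label{eq:final}
\ell_-(\lambda_k)\ge\ell(\lambda)-C/\sqrt k .
\end{equation}

\medskip\noindent\textit{Fourth step: counting the slabs.}
As $\log(1/\lambda)\le\ell(\lambda)+1$ and $d+2=k+1$, there is a universal constant $C_2$ such that
\[ \log\log(J4^{KF})\le\log K+C\kappa\le\frac{k+1}2\,\ell(\lambda)+C_2\kappa . \]
If $\log\log L\le C_2\kappa$, any single slab satisfies (ii), because $\ell_-\ge0$. Otherwise, choose $\lambda\in(0,1)$ so that the right-hand side equals $\log\log L$. Then $A_\varepsilon$ has at most $L$ slabs, and \eqref{eq:final} proves Theorem~\ref{thm:main}(ii).

For Theorem~\ref{thm:side}, multiply this indicator by the quasi-convex function $\II_{\{x_{k+1}\ge\beta\}}$ of a new coordinate. The covariance matrix is then block diagonal, and its new eigenvalue tends to $0$ as $\beta\to\infty$. For large $\beta$, the $(k+1)$-th smallest eigenvalue is at most the previous $\lambda_k$. \qed

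\section{Two test cases with a single contracted direction}\label{sec:cases}

Nothing similar happens when the safe domain is convex, as for any number of half-space modes, or when $\phi$ is a convex payoff. In these two cases the contracted direction is also tied to $\mm^*$, a relation whose study is proposed in \cite{EMS2}.

Let $\Phi$ be the standard normal distribution function. We use Ehrhard's inequality \cite{Ehrhard} in the following form: if $S\subset\RR^n$ is convex with Gaussian measure in $(0,1)$, then $\zz\mapsto\Phi^{-1}(\PP_f(\XX+\zz\in S))$ is concave. Its link with moment inequalities on convex sets is known, see \cite[Section~7]{Livshyts}. We only apply it to the complement of $S$.

\begin{prop}\label{prop:convex}
Assume either that $\phi$ is convex with at most exponential growth, or that $\phi$ is the indicator of the complement of a convex set and $E<1$. Then $\lambda_2\ge1$. If $\lambda_1<1$, then $\mm^*\ne0$, and the angle $\vartheta$ between $\mm^*$ and $\dd_1$ satisfies
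\begin{equation}\label{eq:angle}
\sin^2\vartheta\le\frac{\lambda_n-1}{\lambda_n-\lambda_1}.
\end{equation}
In the indicator case, set $\beta=\Phi^{-1}(1-E)$, $\alpha=\gamma_1(\beta)/E$ and $v=1+\alpha\beta-\alpha^2$. If $\lambda_1<1$, then also
\[ \sin^2\vartheta\le\frac{\lambda_1-v}{1-v}\le\lambda_1 . \]
\end{prop}

\begin{proof}
At $\zz=0$, the smooth function $U(\zz)=\EE_f\,\phi(\XX+\zz)$ has gradient $E\mm^*$ and Hessian $E(\Sigma^*+\mm^*\mm^{*\top}-I_n)$. If $\phi$ is convex then so is $U$, and $\Sigma^*\succeq I_n-\mm^*\mm^{*\top}$.

In the indicator case, $U=1-\Phi(B)$ with $B$ concave and $B(0)=\beta$. At $0$ we then have $\nabla U=-\gamma_1(\beta)\nabla B$ and $\nabla^2U\succeq\beta\gamma_1(\beta)\nabla B\nabla B^\top$, which gives
\begin{equation}\label{eq:ehr}
\Sigma^*\succeq I_n-(1-v)\,\alpha^{-2}\,\mm^*\mm^{*\top}.
\end{equation}

In both cases, $\ww^\top\Sigma^*\ww\ge1$ for every unit vector $\ww\perp\mm^*$. So $\lambda_2\ge1$, and $\mm^*\ne0$ if $\lambda_1<1$. If $\sin\vartheta\ne0$, taking $\ww$ in the plane spanned by $\mm^*$ and $\dd_1$ gives $1\le\lambda_1\sin^2\vartheta+\lambda_n\cos^2\vartheta$, which is \eqref{eq:angle}.

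Finally, $\alpha$ and $v\in(0,1)$ are the mean and variance of a standard normal variable conditioned to exceed $\beta$. Half-spaces maximize $\norm{\mm^*}$ among sets of probability $E$, so $\norm{\mm^*}\le\alpha$. Evaluating \eqref{eq:ehr} on $\dd_1$ gives $\lambda_1\ge1-(1-v)\cos^2\vartheta$, which is the last claim.
\end{proof}

The discretized Asian payoff of \cite{EMS2} is convex. It therefore has at most one contracted direction in every dimension. By \eqref{eq:angle}, this direction is close to that of $\mm^*$ whenever $\lambda_n-1$ is small compared with $1-\lambda_1$, in line with the coincidence observed numerically there. The portfolio example of \cite{EMS2} is not covered by Proposition~\ref{prop:convex}.

\section{Conclusion}\label{sec:ccl}

Combining one-dimensional failure modes can create contracted optimal directions that no single mode has. With $L$ modes, up to about $2\log\log L/\ell(\theta)$ eigenvalues can lie below $\theta$. For a fixed rank $k$, the contracted directions after the first save at most $\frac{k-1}{k+1}\log\log L+O(1)$ in KL divergence, and this is attained. The extremal systems are highly structured and the numerical constants are not optimized. The results concern the exact matrix $\Sigma^*$ and do not account for estimation errors. At this level, they support using one contracted direction for such systems, and spending the remaining rank on expanded ones.

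Two questions remain open.
\begin{enumerate}
\item The error terms $\log k$ and $\sqrt k\log k$ in Theorem~\ref{thm:main} do not match. We also do not know whether $G_n\le C\log\log L+C$ holds for every $n$. This would control a very large number of weakly contracted directions.
\item For modes that depend on $r\ge2$ linear forms in an arbitrary way, the displacement of Section~\ref{sec:upper} needs $r$ compensating coordinates. The argument would then require a Kakeya-type estimate in $\RR^{r+1}$ in place of Lemma~\ref{lem:planar}.
\end{enumerate}

\end{document}
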